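\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}

\begin{document}

\title{A Phase Transition in Database Matching Under Noise and Informed Column Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial column deletions are known to hinder database matching when they are tailored to one user. We determine when a single deletion pattern can protect the whole population. Two databases with $m$ users and $n$ attributes have i.i.d.\ pairs of entries, on fixed finite alphabets with marginals bounded away from zero. The mutual information $I$ per entry may depend on $m$. An adversary sees both databases, correctly aligned, and deletes a $\delta$ fraction of the columns of one of them. The outcome is governed by the information per column, $mI$. If $mI\to\infty$, the threshold on the growth rate $R=\frac1n\log m$ is $(1-\delta)I$, which a fixed pattern already attains. If $mI\to0$, the adversary can force the matched fraction to vanish however large $n$ is. If $2mI\to\sigma^2\in(0,\infty)$, a sharp threshold $mR=J(\sigma)$ separates a positive matched fraction from a vanishing one. Here $J$ is a limit of Gaussian convex programs, with an explicit error bound. When the deletion locations are revealed, this threshold has a closed form and lies strictly below that of random deletions. For revealed locations we also find the largest equivocation of the labeling in this critical regime, and show that an adversary who sees only one database cannot lower the threshold.
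\end{abstract}

\section{Introduction}
\label{sec:intro}
Records that are published without names can often be re-identified by aligning them with a correlated public database~\cite{narayanan}. Two common defenses are to add noise and to withhold some attributes. The publisher holds the data, so it can decide which attributes to withhold after looking at them. This paper asks how much privacy that freedom buys.

The limits of database matching under random noise are well understood. Cullina \emph{et al.}~\cite{cullina} treated exact recovery, and Shirani \emph{et al.}~\cite{shirani} showed that mutual information governs near-exact recovery. Gaussian databases, including those with many weakly correlated attributes, were studied in~\cite{dai19,dai23,kunisky}, and an all-or-nothing transition was established in~\cite{wee}. Bakirtas and Erkip introduced column deletions~\cite{be21}. For a fixed distribution, random deletions and a small set of seeds, they found the capacity $(1-\delta)I(X;Y)$~\cite{be23,be24}.

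In~\cite{source}, the same authors let a privacy-preserving adversary choose the deletions after observing a noiseless database. For uniform entries on an alphabet $\mathfrak X$ and $\delta\le1-1/|\mathfrak X|$, they obtained the capacity $D(\delta\|1-1/|\mathfrak X|)$, well below the value for random deletions. Their analysis asks whether \emph{some} pattern makes the tested row collide with another, so the pattern may change with the user. A publisher releases one table, and one pattern has to serve all users.

Motivated by this, we study a single pattern chosen to protect everyone, in the presence of noise. As in the noiseless model of~\cite{source}, the adversary knows the contents of both databases. This is the position of a publisher that generates the noise itself, or that can look up its own users in the public database. The adversary can then delete the columns in which the two databases happen to agree too well.

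We show that the value of this ability undergoes a phase transition when a \emph{whole column} carries a constant amount of information. Above that scale the adversary cannot move the threshold. Below it the adversary can protect almost all users for any number of attributes. At the critical scale we determine the threshold for matching a positive fraction of the users, for both hidden and revealed deletion locations. For revealed locations we also determine the optimal equivocation. To our knowledge, these are the first sharp thresholds for this problem.

Several ingredients come from earlier work. Removing samples after seeing them is called subtractive contamination~\cite{blanc}. The clipped likelihood ratio in our closed form goes back to Huber~\cite{huber}; see~\cite{vpj} for binary testing under subtractive contamination and~\cite{verine} for rejection sampling under a budget. Block approximations are standard for synchronization channels~\cite{dobrushin,fertonani}, and our decoy adversary is a symmetrization in the spirit of~\cite{csiszar}. We also use a truncated moment argument, as in the all-or-nothing literature~\cite{reeves}, and the spread decompositions of~\cite{alwz,kupavskii}.

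The main difficulty is that at the critical scale there are $e^{\Theta(m\log m)}$ deletion patterns, comparable to the number of labelings. A union bound over patterns therefore loses the threshold, and the adversary really can make false labelings look correct. We show that, below the threshold, it can do so for only a bounded number of nearly disjoint labelings.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} states the results and gives the matching schemes, and Section~\ref{sec:converse} gives the adversaries. Section~\ref{sec:conclusion} lists what remains open. Supporting proofs are in the Appendix.

\noindent{\em Notation:} Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $D(\cdot\|\cdot)$ for relative entropy, $h$ for binary entropy, and $\Phi,\varphi$ for the standard normal distribution function and density. Limits are taken as $m\to\infty$. Positive constants $c,C$ do not depend on $m$ and may change between uses.

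\section{Problem Formulation}
\label{sec:problem}
We adapt the definitions of~\cite{source}. Fix $\delta\in(0,1)$, $p_0>0$ and two finite alphabets. The number of columns $n$ and the distribution $p=p_{XY}$ may depend on $m$. We assume throughout that all values of $p_X$ and $p_Y$ are at least $p_0$ and that $I\triangleq I(X;Y)>0$. The distribution is known to both parties.

\begin{defn}{\textbf{(Correlated Databases)}}
$\bX$ and $\bY$ are $m\times n$ matrices whose pairs $(X_{i,j},Y_{i,j})$ are i.i.d.\ with law $p$. Row $i$ of each belongs to user $i$.
\end{defn}

\begin{defn}{\textbf{(Informed Adversary)}}
An \emph{adversary} $\mathsf A$ is a possibly randomized map from $(\bX,\bY)$ to a set $S\subseteq[n]$ of $K=\lceil(1-\delta)n\rceil$ \emph{retained} columns.
\end{defn}

\begin{defn}{\textbf{(Observed Databases)}}
The \emph{labeling} $\Theta$ is a uniform permutation of $[m]$, independent of $(\bX,\bY,S)$. We set $\Da=\bX$. Row $\Theta(i)$ of the $m\times K$ matrix $\Db$ is $(Y_{i,j})_{j\in S}$, in the original order. The observation is $(\Da,\Db)$, so the deletion locations are \emph{hidden}. In the variant with \emph{revealed} locations, $S$ is observed as well.
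\end{defn}

There are no seeds. For $Y=X$, the databases and the adversary are those of~\cite{source}.

\begin{defn}{\textbf{(Matching and Anonymity)}}
A \emph{matching scheme} $\phi$ is a possibly randomized map from the observation to an estimate $\hat\Theta:[m]\to[m]$. Let $P_c(\phi,\mathsf A)$ be the expected fraction of users $i$ with $\hat\Theta(i)=\Theta(i)$. We say that
\begin{itemize}
\item \emph{near-exact matching} holds if $\sup_\phi\inf_{\mathsf A}P_c\to1$;
\item \emph{partial matching} holds if $\liminf\sup_\phi\inf_{\mathsf A}P_c>0$;
\item \emph{anonymity} holds if $\inf_{\mathsf A}\sup_\phi P_c\to0$.
\end{itemize}
\end{defn}

Thus one scheme must work against all adversaries, and an adversary must defeat schemes that know its strategy. Anonymity excludes partial matching.

\begin{defn}{\textbf{(Growth Rate, Column Strength)}}
The \emph{database growth rate} is $R=\frac1n\log m$. The \emph{column strength} $\sigma\in[0,\infty]$ is given by $\sigma^2=\lim 2mI$. We assume that this limit exists, which is always true along a subsequence.
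\end{defn}

The threshold is described by a Gaussian problem that involves no users and no permutations. Entry $(j,j')$ of the matrix $G$ below stands for the empirical correlation between column $j$ of $\bX$ and column $j'$ of $\bY$.

\begin{defn}{\textbf{(Residual Information)}}\label{def:J}
For $s\ge0$ and $b\ge1$, let $G$ be a $b\times b$ matrix of independent unit-variance Gaussians, with mean $s$ on the diagonal and $0$ elsewhere. A \emph{rule} $a(T|G)$ selects a random set $T\subseteq[b]$. Let $G_T$ be the $b\times|T|$ matrix of selected columns, in order, and let $\gamma_\ell$ be the standard Gaussian law on $b\times\ell$ matrices. Define
\begin{align}
\mathcal D(a)&=\sum_{\ell=0}^b\Pr(|T|=\ell)\,D\big(P_{G_T\mid|T|=\ell}\,\|\,\gamma_\ell\big),\\
J_b(s)&=\tfrac1b\inf\{\mathcal D(a):\E|T|\ge(1-\delta)b\}.
\end{align}
The \emph{residual information} is $J(s)=\inf_bJ_b(s)$.
\end{defn}

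\section{Main Results and Achievability}
\label{sec:main}
Let $\epsilon_1=h(\delta)$, and let $\epsilon_b=\frac1b\log(b+1)$ for $b\ge2$.

\begin{thm}{\textbf{(Matching Threshold Under Informed Deletions)}}\label{thm:main}
Suppose that the deletion locations are hidden.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\sigma=\infty$. Near-exact matching holds if $\limsup R/I<1-\delta$. If $\liminf R/I>1-\delta$, a fixed pattern gives anonymity.
\item Let $0<\sigma<\infty$. Partial matching holds if $\limsup mR<J(\sigma)$, and anonymity holds if $\liminf mR>J(\sigma)$. Near-exact matching fails for every sequence $n$. Moreover, for every $b$,
\begin{align}
J_b(\sigma)-\epsilon_b\le J(\sigma)\le J_b(\sigma).\label{eq:sandwich}
\end{align}
\item Let $\sigma=0$. Anonymity holds for every sequence $n$.
\end{enumerate}
With revealed locations, the same statements on matching and anonymity hold with $J_1$ in place of $J$.
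\end{thm}

The quantity $J_1$ is explicit. Let $t$ and $z=e^{\sigma t-\sigma^2/2}$ satisfy $\Phi(t-\sigma)+z\Phi(-t)=1-\delta$. Then
\begin{align}
J_1(\sigma)={}&\tfrac{\sigma^2}{2}\Phi(t-\sigma)-\sigma\varphi(t-\sigma)\notag\\
&+z\Phi(-t)\log z-(1-\delta)\log(1-\delta).\label{eq:closed}
\end{align}
The optimal rule keeps a column of correlation $G$ with probability $\min\{1,e^{-\sigma(G-t)}\}$. Appendix~\ref{app:closed} proves this, together with
\begin{align}
0<J_1(\sigma)&<(1-\delta)\sigma^2/2,\label{eq:strict}\\
J_1(\sigma)&\le e^{-c/\sigma^2}\quad\text{for small }\sigma.\label{eq:small}
\end{align}
The next result gives the baseline for comparison. It covers random deletions in particular.

\begin{prop}{\textbf{(One Database Is Not Enough)}}\label{prop:one}
Suppose that the locations are revealed and that the adversary observes only $\bX$, or only $\bY$. For every $\sigma\in[0,\infty]$, near-exact matching holds if $\limsup R/I<1-\delta$, and anonymity holds if $\liminf R/I>1-\delta$.
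\end{prop}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

With revealed locations, random deletions therefore have the threshold $mR=(1-\delta)\sigma^2/2$, and by~\eqref{eq:strict} the informed adversary is strictly better. For $\sigma=1$ and $\delta\approx0.383$, where $t=1/2$, the two thresholds are about $0.309$ and $0.100$. The informed publisher can then release three times as many attributes. By~\eqref{eq:small}, this factor grows exponentially in $1/\sigma^2$.

Below the threshold some users are exposed. The next theorem measures how much uncertainty can still be preserved.

\begin{thm}{\textbf{(Optimal Equivocation)}}\label{thm:equiv}
Suppose that the locations are revealed, $0<\sigma<\infty$ and $mR\to r\in(0,\infty)$. Then
\begin{align}
\sup_{\mathsf A}\frac{H(\Theta|\Da,\Db,S)}{\log m!}\to\Omega,
\end{align}
where
\begin{align}
\Omega\triangleq\sup_{0\le\beta\le1}\Big\{\beta-\frac{J_1(\sigma\sqrt\beta)}{r}\Big\}.
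\end{align}
\end{thm}

The value is approached by spending the entire budget on a fraction $\beta$ of the users. By~\eqref{eq:small}, $\Omega>0$ for every $r>0$.

The rest of this section proves the matching claims of Theorem~\ref{thm:main} and the upper bound of Theorem~\ref{thm:equiv}. We use the notation
\begin{align*}
q&=p_Xp_Y,& L&=p/q,\qquad \imath=\log L,\\
\chi^2&=\E_q(L-1)^2,& w&=(L-1)/\chi.
\end{align*}
Then $L\le1/p_0$, $|w|\le1/p_0$ and $\E_qw^2=1$. Also, $w$ has mean zero in each argument separately, under the corresponding marginal. Pinsker's inequality gives $\chi^2\le2I/p_0^2$. If $\sigma<\infty$, a Taylor expansion gives $I\sim\chi^2/2$, so $\chi\sqrt m\to\sigma$.

\subsection{Strong Columns}\label{sec:strong}
We prove the matching claim of Theorem~\ref{thm:main}(a). Choose $\eta>0$ with $\log m\le(1-2\eta)KI$ for large $m$, and put $\tau=(1-\eta)KI$. Then
\begin{align}
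me^{-\tau}\le e^{-\eta KI}.\label{eq:tau}
\end{align}
Call two strings $x,y$ of length $K$ \emph{linked} if $\sum_t\imath(x_t,y_t)\ge\tau$.

Independent strings with laws $p_X^K$ and $p_Y^K$ are linked with probability at most $e^{-\tau}$, by Markov's inequality. For $0\le s\le1/2$ we have $L^{1-s}\log^2L\le C(L-1)^2$. Hence
\begin{align}
\E_p\imath^2\le CI,\qquad \E_pe^{-s\imath}\le1-sI+Cs^2I.\label{eq:mgf}
\end{align}
By the Chernoff bound, strings with joint law $p^K$ fail to be linked with probability at most $e^{-cKI}$.

Fix $\alpha>0$. The scheme searches for a $K$-set $S'$ and a permutation $\theta$ such that, for at least $(1-\alpha)m$ values of $i$, the string $(X_{i,j})_{j\in S'}$ is linked to row $\theta(i)$ of $\Db$. It outputs any such $\theta$.

The probability that the true pair $(S,\Theta)$ fails for some choice of $S$ is at most $2^n2^me^{-c\alpha mKI}$.

Now suppose that some $(S',\theta)$ has $\alpha m$ false links. Each involves two users, and shares a user with at most two others. So $\lceil\alpha m/3\rceil$ of them involve disjoint users. For fixed $S$, $S'$ and fixed disjoint pairs of users, these links are independent events. A union bound gives probability at most $4^n2^m(me^{-\tau})^{\lceil\alpha m/3\rceil}$.

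Both bounds vanish, by~\eqref{eq:tau} and because $mKI/(m+n)\to\infty$. Thus at most $2\alpha m$ users are mismatched with high probability, whatever the adversary does. As $\alpha$ is arbitrary, the claim follows.

\subsection{A Test That Survives Every Deletion Pattern}
For the rest of this section, $0<\sigma<\infty$. The \emph{score} of two vectors of length $N$ is
\begin{align}
\langle x,y\rangle=N^{-1/2}\sum_{i=1}^Nw(x_i,y_i).
\end{align}

\begin{lem}{\textbf{(Gaussian Limit of the Scores)}}\label{lem:clt}
Let $N\to\infty$ with $\chi\sqrt N\to s<\infty$, and fix $d$. Let each of $\xi^0,\dots,\xi^d$ list the entries of $\bX$ at $N$ distinct nonrandom positions. Suppose that the fraction of indices $i$ for which $\xi^u_i$ and $\xi^v_i$ come from the same position tends to $\Sigma_{uv}$. Let $Y$ be the output of the memoryless channel $p_{Y|X}$ with input $\xi^0$.

Then the conditional law of $(\langle\xi^u,Y\rangle)_{u=1}^d$ given $\bX$ converges weakly, in probability, to the Gaussian law with means $s\Sigma_{0u}$ and covariances $\Sigma_{uv}$.
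\end{lem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

Distinct columns of $\bY$ are independent given $\bX$, so their limits are independent. Taking $\xi^0$ from an additional, unused column covers the case where $Y$ is independent of $\xi^1,\dots,\xi^d$.

The test comes from the dual of Definition~\ref{def:J}. Call $\psi=(\psi_0,\dots,\psi_b)$ \emph{admissible} if each $\psi_\ell$ is a bounded Lipschitz function on $b\times\ell$ matrices with $\E_{\gamma_\ell}e^{\psi_\ell}\le1$. For $\lambda\ge0$ let
\begin{align}
F(G)=\min_{T\subseteq[b]}\big\{\psi_{|T|}(G_T)+\lambda\big((1-\delta)b-|T|\big)\big\}.\label{eq:F}
\end{align}

\begin{lem}{\textbf{(Duality)}}\label{lem:dual}
$bJ_b(s)$ is the supremum of $\E F(G)$ over admissible $\psi$ and $\lambda\ge0$.
\end{lem}
\begin{proof}
The Donsker--Varadhan formula, applied for each $\ell$, gives $\mathcal D(a)=\sup_\psi\E\psi_{|T|}(G_T)$. Hence
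\begin{align*}
bJ_b(s)=\inf_a\sup_{\psi,\lambda}\E\big[\psi_{|T|}(G_T)+\lambda((1-\delta)b-|T|)\big],
\end{align*}
where $a$ ranges over all rules. The rules form a convex, weakly compact subset of $L^2$. The pairs $(\psi,\lambda)$ form a convex set, which we give the supremum norm. The payoff is affine and continuous in each argument. Sion's minimax theorem~\cite{sion} therefore exchanges the infimum and the supremum. The inner infimum is then $\E F(G)$.
\end{proof}

A \emph{candidate} on a set $B$ of rows of $\Db$ is an injection $\pi:B\to[m]$, which proposes a row of $\Da$ for each row in $B$. The \emph{true} candidate is the restriction of $\Theta^{-1}$. Candidates on $B$ are \emph{$\zeta$-separated} if any two agree on at most $\zeta m$ rows.

Our test is unchanged when the rows of $\Db$ are relabeled, and the good events below concern all $B$ and all candidates. We therefore take $\Theta$ to be the identity when bounding their probabilities.

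\begin{lem}{\textbf{(Robust Test)}}\label{lem:test}
Let $n/m\to\infty$, $\beta\in(0,1]$, $N=\lfloor\beta m\rfloor$ and $s=\sigma\sqrt\beta$. Let $E<J_b(s)-\epsilon_b$ for some $b$; with revealed locations, let $E<J_1(s)$. There are a test for candidates on $N$ rows and a constant $C_0$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With probability $1-o(1)$, the true candidate passes for all $S$ and all $B$ of size $N$.
\item For every $k$ there is $\zeta\in(0,1)$ such that, for large $m$, any fixed $S$ and $B$, and any fixed $\zeta$-separated candidates $\pi_1,\dots,\pi_k$ on $B$,
\begin{align}
\Pr(\pi_1,\dots,\pi_k\text{ all pass})\le e^{C_0n-kEn}.\label{eq:kfold}
\end{align}
\end{enumerate}
\end{lem}

The constant $C_0$ does not depend on $k$. The cost of a union bound over $S$ can thus be shared among many candidates.

\begin{proof}
With revealed locations, take $b=1$ and read $\epsilon_b$ as $0$. Write $E=J_b(s)-\epsilon_b-3\eta$. By Lemma~\ref{lem:dual}, choose $\psi,\lambda$ with $\E F(G)\ge b(J_b(s)-\eta)$.

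\emph{The test.} Cut the columns of $\Da$ into $M=\lfloor n/b\rfloor$ consecutive blocks of length $b$ and a remainder. A \emph{segmentation} is a vector $(\ell_1,\dots,\ell_M)\in\{0,\dots,b\}^M$ with
\begin{align*}
K-(n-bM)\le\textstyle\sum_u\ell_u\le K.
\end{align*}
Going from left to right, it assigns the next $\ell_u$ columns of $\Db$ to block $u$. With revealed locations only the true segmentation is allowed. In all cases there are at most $e^{n(\epsilon_b+o(1))}$ segmentations.

Given $\pi$ and a segmentation, let $V_u$ be the $b\times\ell_u$ matrix of scores
\begin{align*}
N^{-1/2}\sum_{i\in B}w\big(D^{(1)}_{\pi(i),j},D^{(2)}_{i,t}\big),
\end{align*}
where $j$ runs over block $u$ and $t$ over the columns assigned to it. The candidate \emph{passes} if, for some segmentation,
\begin{align}
\Psi\triangleq\sum_{u=1}^M\psi_{\ell_u}(V_u)\ge n(J_b(s)-2\eta).\label{eq:pass}
\end{align}

\emph{Proof of (i).} Let $\hat G_u$ be the $b\times b$ matrix of scores between the columns of $\bX$ and of $\bY$ in block $u$, computed on the rows $B$ before any deletion. For the true candidate and the true segmentation, $V_u$ consists of the retained columns of $\hat G_u$. Also $\sum_u\ell_u\ge(1-\delta)bM-b$. Hence, by~\eqref{eq:F},
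\begin{align*}
\Psi\ge\textstyle\sum_uF(\hat G_u)-\lambda b.
\end{align*}
The right side does not involve $S$. The terms $F(\hat G_u)$ are bounded and i.i.d., and their mean tends to $\E F(G)$ by Lemma~\ref{lem:clt}. Hoeffding's inequality and a union bound over $B$ give failure probability at most $2^me^{-cn}\to0$.

\emph{Proof of (ii).} Fix a segmentation for each candidate, and let $\bar\Psi$ be the sum of the $k$ statistics. It suffices to prove
\begin{align}
\E e^{\bar\Psi}\le e^{C_0n}.\label{eq:expmoment}
\end{align}
Indeed,~\eqref{eq:kfold} then follows from~\eqref{eq:pass}, Markov's inequality and a union bound over the $k$ segmentations.

Let $W_t$ be the vector of the at most $kb$ scores that involve column $t$ of $\Db$. These vectors are independent given $\bX$. Let $\alpha_v$ be the fraction of $B$ on which $\pi_v$ is correct. By inclusion--exclusion, $\sum_v\alpha_v\le1+\binom k2\zeta m/N\le2$ for small $\zeta$.

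Let $W_t^*$ be independent Gaussian vectors with identity covariance. The coordinate that compares column $t$ with its true source column under $\pi_v$, if present, has mean $s\alpha_v$. All other coordinates have mean zero. Let $\Delta_t\le2$ be the bounded Lipschitz distance between the law of $W_t$ given $\bX$ and the law of $W_t^*$.

Any sequence of choices of $S$, $B$, $t$, candidates and segmentations has a subsequence to which Lemma~\ref{lem:clt} applies. The limit has the means just described, unit variances, and other covariances in $[0,\zeta/\beta]$. So $\E\Delta_t$ can be made uniformly as small as we wish, by taking $\zeta$ small and then $m$ large.

Each $W_t$ enters at most $k$ terms of $\bar\Psi$. With the other vectors fixed, $e^{\bar\Psi}$ divided by its infimum over $W_t$ thus has bounded Lipschitz norm at most a constant $C_k$. Replacing $W_t$ by $W_t^*$, one $t$ at a time, gives
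\begin{align}
\E[e^{\bar\Psi}|\bX]\le\E e^{\bar\Psi(W^*)}\prod_{t=1}^K(1+C_k\Delta_t).\label{eq:replace}
\end{align}

Each coordinate of $W^*$ enters exactly one term of $\bar\Psi$. If all means were zero, admissibility would give $\E e^{\bar\Psi(W^*)}\le1$. The means have total $\ell_1$ norm at most $2sK$. Hence $\E e^{\bar\Psi(W^*)}\le e^{2sC_\psi K}$, where $C_\psi$ is an $\ell_1$ Lipschitz constant for all $\psi_\ell$.

Each $\Delta_t$ depends on at most $kb+1$ columns of $\bX$, and each column affects at most $kb+1$ of the $\Delta_t$. Greedy coloring splits the $\Delta_t$ into $d=(kb+1)^2$ classes, each consisting of independent variables. By H\"older's inequality,
\begin{align*}
\E\prod_t(1+C_k\Delta_t)\le\prod_t\|1+C_k\Delta_t\|_d\le2^K
\end{align*}
for small $\zeta$ and large $m$. With~\eqref{eq:replace}, this proves~\eqref{eq:expmoment} for $C_0=2sC_\psi+\log2$.
\end{proof}

\subsection{Matching Scheme and Achievability}\label{sec:scheme}
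We prove the partial matching claim of Theorem~\ref{thm:main}(b). Take $\beta=1$ and choose $E>\limsup mR$ as allowed in Lemma~\ref{lem:test}. With hidden locations this is possible because $J_b\ge J$ and $\epsilon_b\to0$. Note that $n/m=(\log m)/(mR)\to\infty$. Choose $k$ with
\begin{align*}
k(E-\limsup mR)>C_0+\log2,
\end{align*}
and take the corresponding $\zeta$. The scheme is as follows.
\begin{enumerate}[label=\textbf{\arabic*)},leftmargin=*]
\item List all permutations that pass the test.
\item Extract a maximal $\zeta$-separated subfamily.
\item Output the inverse of a uniformly chosen member, or an arbitrary permutation if the list is empty.
\end{enumerate}

Since $m!\le e^{nmR}$, the probability that some $S$ admits $k$ passing $\zeta$-separated permutations is at most
\begin{align*}
2^ne^{knmR}e^{C_0n-kEn}\to0.
\end{align*}
So with high probability the subfamily has fewer than $k$ members and $\Theta^{-1}$ is on the list. By maximality, $\Theta^{-1}$ agrees with some member on more than $\zeta m$ rows. Thus $P_c\ge\zeta/k-o(1)$ for every adversary.

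For any single $b$, this argument gives partial matching with hidden locations whenever $\limsup mR<J_b(\sigma)-\epsilon_b$.

\subsection{List Size and Equivocation}
We prove the upper bound of Theorem~\ref{thm:equiv}. Fix $\eta>0$ and an integer $d\ge1$. For each $\beta\in\{1/d,2/d,\dots,1\}$, take the test of Lemma~\ref{lem:test} with $E_\beta=J_1(\sigma\sqrt\beta)-\eta$. Let $C_0$ be the largest of their constants. Fix $k\ge(C_0+2)/\eta$, and let $\zeta$ be the smallest of the corresponding separations.

Let $\mathcal L$ be the set of permutations whose restrictions to all sets of size $\lfloor\beta m\rfloor$ pass, for every $\beta$ in the grid. With high probability $\Theta^{-1}\in\mathcal L$.

Apply~\eqref{eq:kfold}, Markov's inequality and a union bound over $S$, $\beta$ and $B$. Except with probability $d\,2^{n+m}e^{-2n}\to0$, the number of $\zeta$-separated $k$-tuples of passing candidates on any $B$ is at most
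\begin{align}
e^{(C_0+2)n}\big(m^{\beta m}e^{-nE_\beta}\big)^k\le Z^k,\label{eq:tuples}
\end{align}
where $Z=m^{(\Omega+3\eta/r)m}$ and $m$ is large. We deduce a bound on $|\mathcal L|$.

View a permutation as a set of $m$ pairs, and let $\rho=k^2/\zeta$. Starting from $\mathcal R=\mathcal L$, repeat the following step until $\mathcal R$ is empty. Choose an inclusion-maximal set $P$ of pairs that is contained in at least $\rho^{-|P|}|\mathcal R|$ members of $\mathcal R$. Remove all members containing $P$, and call them a \emph{piece}. Each step removes at least a $\rho^{-m}$ fraction of $\mathcal R$, so there are $e^{O(m)}$ pieces.

By maximality, each pair outside $P$ lies in less than a $1/\rho$ fraction of the piece. Two independent uniform members therefore share at most $m/\rho$ pairs outside $P$ on average. They share more than $\zeta m$ with probability at most $1/k^2$. So at least half of the $k$-tuples from the piece are $\zeta$-separated on the rows not covered by $P$.

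Among these rows choose a set $B$ of size $\lfloor\beta m\rfloor$, with $\beta\in\{0,1/d,\dots,1\}$ as large as possible. A member of the piece is determined by its values on $B$ and on at most $m/d+1$ further rows. By~\eqref{eq:tuples}, the piece has at most $2Zm^{m/d+1}$ members. If $\beta=0$, this bound holds because $Z\ge1$.

Hence $\log|\mathcal L|\le(\Omega+3\eta/r+1/d+o(1))\,m\log m$ with high probability, uniformly over adversaries. The list is a function of the observation, so Fano's inequality for lists gives the same bound on the equivocation. Let $\eta\to0$ and $d\to\infty$.

\section{Converse}
\label{sec:converse}
It is convenient to work with \emph{selectors}, which may keep any number of columns. A selector defines an adversary that retains the first $K$ selected columns. If fewer than $K$ are selected, which we call a \emph{shortfall}, it retains $[K]$.

Outside a shortfall, the adversary's release is a function of the selector's release. So passing to the adversary increases the probability of matching any user by at most $\Pr(\text{shortfall})$. It decreases the equivocation by at most $\Pr(\text{shortfall})\log m!$.

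\subsection{Fixed Patterns and Decoys}

\begin{lem}{\textbf{(Fixed Pattern)}}\label{lem:fixed}
For any $\sigma$, if $\liminf R/I>1-\delta$, then $S=[K]$ gives anonymity.
\end{lem}
\begin{proof}
For some $\epsilon>0$ and large $m$, $KI\le(1-2\epsilon)\log m$. By~\eqref{eq:mgf}, $\imath_i=\sum_{j\le K}\imath(X_{i,j},Y_{i,j})$ has mean $KI$ and variance $O(\log m)$. Thus $\sum_i|\imath_i-KI|\le m(\log m)^{3/4}$ with high probability.

Fix $\alpha\in(0,1)$ and let $N=\lceil\alpha m\rceil$. On the event above, every $N$-set $A$ satisfies
\begin{align}
\textstyle\sum_{i\in A}\imath_i\le(1-\epsilon)N\log m.\label{eq:lowinfo}
\end{align}
Fix $A$, and change the law of the entries of its users from $p$ to $q$. Under the new law, $\hat\Theta=\Theta$ on $A$ with probability at most $1/N!$, even if $\Theta$ is known outside $A$. Under the original law, this event and~\eqref{eq:lowinfo} therefore occur together with probability at most $m^{(1-\epsilon)N}/N!$. This bound still vanishes after multiplication by $2^m$. So fewer than $N$ users are matched with high probability.
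\end{proof}

This completes the proof of Theorem~\ref{thm:main}(a).

\begin{lem}{\textbf{(Decoy Labelings)}}\label{lem:decoy}
Let $k$ divide $N\le m$. For every $n$ there is an adversary against which, even with revealed locations, any scheme matches each of the first $N$ users with probability at most
\begin{align}
\frac1k+\frac k\delta\sqrt{NI/2}.\label{eq:decoy}
\end{align}
\end{lem}
\begin{proof}
Let $\mathcal G$ be the group of order $k$ generated by a product of $N/k$ disjoint $k$-cycles on $[N]$. For a pair of columns, let $P_\pi(x,y)=\prod_{i\le N}p(x_i,y_{\pi(i)})$. Select each column independently with probability $\min_{\pi\in\mathcal G}P_\pi/P_{\mathrm{id}}$.

On these rows, a selected column has weight $\min_\pi P_\pi(x,y)$, which is unchanged when $y$ is permuted by an element of $\mathcal G$. Of an unselected column only $x$ is observed. So the posterior of $\Theta$ is constant on each coset $\theta\mathcal G$. Each user $i\le N$ is then matched with probability at most $1/k$.

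By Pinsker's inequality, each $P_\pi$ is within total variation distance $\sqrt{NI/2}$ of $q^N$. A column is thus rejected with probability $1-\sum_{x,y}\min_\pi P_\pi\le k\sqrt{NI/2}$. A shortfall requires more than $\delta n$ rejections, and Markov's inequality gives the second term of~\eqref{eq:decoy}.
\end{proof}

If $\sigma=0$, take $N=k\lfloor m/k\rfloor$, let $m\to\infty$ and then let $k\to\infty$. This proves Theorem~\ref{thm:main}(c). If $0<\sigma<\infty$, take $k=2$ and $N=2\lfloor\beta m\rfloor$, with $\beta>0$ so small that~\eqref{eq:decoy} is at most $3/4$. This shows that near-exact matching fails for every $n$.

\subsection{The Block Adversary}
Let $0<\sigma<\infty$. The \emph{block selector} treats each of the $M=\lfloor n/b\rfloor$ blocks separately and drops the remainder. It computes the $b\times b$ score matrix $\hat G$ of the block on all $m$ rows, and selects the columns $T\sim a(\cdot|\hat G)$.

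The outcome of a block is a triple $(\ell,x,y)$. Here $\ell=|T|$, $x$ is the $m\times b$ block of $\bX$, and $y$ is the $m\times\ell$ matrix of selected columns. Let $\mu$ be its law. Let $Q$ be the law with the same marginal for $\ell$, under which the entries of $x$ and $y$ are independent given $\ell$, with laws $p_X$ and $p_Y$.

Put $f=d\mu/dQ$. For a permutation $\pi$, let $f^\pi$ be $f$ evaluated after the rows of $y$ are permuted by $\pi$. For $A\subseteq[m]$, let $f_A$ be the conditional expectation of $f$ under $Q$ given $\ell$ and the rows in $A$.

\begin{lem}{\textbf{(Properties of the Block Selector)}}\label{lem:block}
For every $b$ and $\eta>0$, the rule $a$ can be chosen so that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\lim\E\ell>(1-\delta)b$ and $\lim D(\mu\|Q)<b(J_b(\sigma)+\eta)$;
\item for each real $v$, $\E_Qf_A^{\,v}=O(1)$ uniformly in $A$;
\item $\E_\mu[f^\pi/f_A]\to1$ uniformly in $\pi$, where $A$ is the set of fixed points of $\pi$.
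\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\begin{proof}[Proof of anonymity in Theorem~\ref{thm:main}(b)]
Choose $b$ and $\eta$ with $J_b(\sigma)+\eta<\liminf mR$. With revealed locations, take $b=1$. We let the scheme see all block lengths, which for $b=1$ reveals the locations. Subsequences with bounded $n$ are covered by Lemma~\ref{lem:fixed}, so assume $n\to\infty$. By Lemma~\ref{lem:block}(i), the probability of a shortfall vanishes. Also $M=O(m\log m)$, and for some $\epsilon>0$ and large $m$,
\begin{align*}
M\,D(\mu\|Q)\le(1-\epsilon)m\log m.
\end{align*}

\emph{Step 1: No set of users carries too much information.} Let $D_A=\E_\mu\log f_A$. Given $\ell$, the rows are exchangeable under $\mu$ and i.i.d.\ under $Q$. The entropy of $k$ exchangeable rows is concave in $k$ (cf.~\cite{han}), while their cross-entropy with $Q$ is linear in $k$. So $D_A$ is convex in $|A|$. Since $D_\varnothing=0$,
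\begin{align*}
MD_A\le\tfrac{|A|}{m}M\,D(\mu\|Q)\le(1-\epsilon)|A|\log m.
\end{align*}
By Lemma~\ref{lem:block}(ii) and Taylor's theorem, for $0\le v\le1$,
\begin{align*}
\E_\mu f_A^{\,v}=\E_Qf_A^{1+v}\le1+vD_A+Cv^2.
\end{align*}
Fix $\alpha\in(0,1)$, and let a subscript $u$ denote evaluation on block $u$. Let $\mathcal E$ be the event that, for all $A$,
\begin{align}
\prod_{u=1}^Mf_{A,u}\le m^{(1-\epsilon)|A|+\epsilon\alpha m/2}.\label{eq:typical}
\end{align}
The Chernoff bound with $v=(\log m)^{-1/2}$ gives
\begin{align*}
\Pr(\mathcal E^c)\le2^m\exp\big(-\tfrac{\epsilon\alpha}2m\sqrt{\log m}+O(m)\big)\to0.
\end{align*}

\emph{Step 2: The posterior has little mass near the truth.} Let
\begin{align*}
W=\frac1{m!}\sum_\pi\prod_{u=1}^Mf_u^\pi,
\end{align*}
and let $W_\alpha$ be the part of this sum over permutations with at least $\alpha m$ fixed points. By Bayes' rule, $W_\alpha/W$ is the posterior mass of the labelings that agree with $\Theta$ on at least $\alpha m$ users.

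Both $W$ and $Q^M$ are invariant under a common permutation of the rows of all the matrices $y$. Therefore
\begin{align*}
\Pr(W\le e^{-m})=\E_{Q^M}[W;\,W\le e^{-m}]\le e^{-m}.
\end{align*}

To bound $W_\alpha$, group the permutations by their set $A$ of fixed points, and write $f^\pi=f_A\cdot(f^\pi/f_A)$. We bound the product of the first factors by~\eqref{eq:typical}. The product of the second factors has mean $(1+o(1))^M=m^{o(m)}$, by Lemma~\ref{lem:block}(iii) and the independence of the blocks. At most $m!/k!$ permutations have exactly $k$ fixed points, so
\begin{align*}
\E[W_\alpha;\mathcal E]&\le\sum_{k\ge\alpha m}\frac{1}{k!}\,m^{(1-\epsilon)k+\epsilon\alpha m/2+o(m)}\\
&\le e^m\,m^{-\epsilon\alpha m/2+o(m)}.
\end{align*}
Hence $W_\alpha/W\to0$ in probability, for every $\alpha$.

\emph{Step 3: No scheme does better.} Let $\Pi_{i,l}$ be the posterior probability that $\Theta(i)=l$. The expected fraction of users on which $\Theta$ agrees with a posterior sample is $\frac1m\E\sum_{i,l}\Pi_{i,l}^2$. It vanishes by Step 2. For any scheme, the Cauchy--Schwarz inequality gives
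\begin{align*}
P_c\le\frac1m\E\sum_i\max_l\Pi_{i,l}\le\Big(\frac1m\E\sum_{i,l}\Pi_{i,l}^2\Big)^{1/2}\to0.
\end{align*}
This proves anonymity.
\end{proof}

It remains to prove the left inequality in~\eqref{eq:sandwich}. Suppose that it fails. Take uniform signs $X,Y$ with correlation $\sigma/\sqrt m$, and choose $n$ so that $\lim mR$ lies strictly between $J(\sigma)$ and $J_b(\sigma)-\epsilon_b$. Then anonymity holds, and so does partial matching by Section~\ref{sec:scheme}. This contradiction completes the proof of Theorem~\ref{thm:main}.

\subsection{Lower Bound on the Equivocation}
Fix $\beta\in(0,1]$ and let $N=\lfloor\beta m\rfloor$. Run the block selector with $b=1$ on the first $N$ users only. Their column strength is $\sigma\sqrt\beta$. Disclose the labels of all other users, which can only reduce the equivocation. The rows of those users are independent of the selected set and of the first $N$ rows. Since the selected set is revealed, they carry no further information.

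What remains is a uniform labeling $\Theta'$ of $N$ users and an observation $O$ of $n$ shuffled block outcomes. Since $Q^n$ is invariant under shuffling,
\begin{align*}
I(\Theta';O)\le\E\,D(P_{O|\Theta'}\|Q^n)=nD(\mu\|Q).
\end{align*}
By Lemma~\ref{lem:block}(i), the equivocation is at least
\begin{align*}
\log N!-n\big(J_1(\sigma\sqrt\beta)+\eta\big)-o(m\log m).
\end{align*}
Divide by $\log m!$, let $\eta\to0$ and optimize over $\beta$. The case $\beta=0$ is trivial, as $J_1(0)=0$. This completes the proof of Theorem~\ref{thm:equiv}.

\section{Conclusion}
\label{sec:conclusion}
For i.i.d.\ finite-alphabet databases with marginals bounded away from zero, we have determined when one deletion pattern, chosen with knowledge of both databases, can protect almost all users. For any fixed distribution it cannot move the threshold, so the advantage found in~\cite{source} is specific to targeted users. An advantage for the population appears when a column carries a bounded amount of information. When that information vanishes, anonymity holds for any number of attributes.

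Several questions remain. By~\eqref{eq:sandwich} and Appendix~\ref{app:closed}, $J(\sigma)>0$ when $\sigma$ is large for the given $\delta$, or $\delta$ is small for the given $\sigma$. We do not know whether it is always positive. We have not found the exact fraction of users that can be matched below the critical threshold, or the equivocation with hidden locations. Finally, our adversaries read the columns once and in order, but the schemes of Theorem~\ref{thm:main} use exhaustive search. Whether efficient schemes reach the same thresholds is open.

\appendix
\subsection{Proof of Lemma~\ref{lem:clt}}\label{app:clt}
Define the bounded kernel
\begin{align}
\kappa(x,x')=\sum_yp_Y(y)w(x,y)w(x',y).\label{eq:kappa}
\end{align}
Given $\bX$, the vector of scores is a sum of $N$ independent vectors of size $O(N^{-1/2})$. Since $p_{Y|X}(y|x)=p_Y(y)(1+\chi w(x,y))$, its conditional means and covariances are
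\begin{align*}
\frac{\chi}{\sqrt N}\sum_i\kappa(\xi_i^0,\xi_i^u),\qquad\frac1N\sum_i\kappa(\xi_i^u,\xi_i^v)+O(\chi).
\end{align*}
The mean of $\kappa(\xi_i^u,\xi_i^v)$ is $1$ if the two entries come from the same position, and $0$ otherwise. For fixed $u,v$, each term shares a position with at most two other terms. By Chebyshev's inequality, $\frac1N\sum_i\kappa(\xi_i^u,\xi_i^v)\to\Sigma_{uv}$ in probability. The Lindeberg central limit theorem, applied along subsequences on which this convergence is almost sure, finishes the proof.\qed

\subsection{Evaluation of $J_1$}\label{app:closed}
Expectations here are under $\gamma_1$. Let $\Gamma(v)=e^{\sigma v-\sigma^2/2}$. For $b=1$, a rule corresponds to the subprobability density $g$ of the retained value, with $0\le g\le\Gamma$ and $\E g\ge1-\delta$. Its cost is $\E[g\log(g/\E g)]$. The cost is nonnegative and homogeneous of degree one, so we may assume $\E g=1-\delta$.

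Let $g_*=\min\{\Gamma,z\}$, where $z$ is the unique constant with $\E g_*=1-\delta$. By convexity and $\E g=\E g_*$,
\begin{align*}
\E[g\log g]-\E[g_*\log g_*]\ge\E[(g-g_*)\log(g_*/z)].
\end{align*}
On $\{\Gamma<z\}$ both factors on the right are nonpositive, and elsewhere the logarithm is zero. So $g_*$ is optimal, and it is the only minimizer by strict convexity. Gaussian integration gives~\eqref{eq:closed}.

The function $g_*$ is not constant. It also differs from $(1-\delta)\Gamma$, whose cost is $(1-\delta)\sigma^2/2$. This proves~\eqref{eq:strict}.

As $\sigma\to0$ we have $z\to1-\delta$, so $t\le-c/\sigma$. Since $g_*\le z$ and $1-\delta\ge z\Phi(-t)$,
\begin{align*}
J_1(\sigma)\le\log\frac z{1-\delta}\le-\log\Phi(-t),
\end{align*}
which proves~\eqref{eq:small}.

As $\delta\to0$, dominated convergence gives $J_1\to\sigma^2/2$. As $\sigma\to\infty$, the law of the retained value concentrates on $\{v>\sigma/2\}$. The $\gamma_1$-measure of this set vanishes, so $J_1\to\infty$.\qed

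\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}
\emph{Choice of the rule.} For $T=\{j_1<\dots<j_\ell\}$, let $\Gamma_T(V)=\exp(\sigma\sum_tV_{j_t,t}-\ell\sigma^2/2)$. On the event $|T|=\ell$, the selected Gaussian matrix has subprobability density
\begin{align*}
g_\ell(V)=\sum_{|T|=\ell}\Gamma_T(V)\,\E[a(T|G)\mid G_T=V]
\end{align*}
with respect to $\gamma_\ell$. Thus $\mathcal D(a)=\sum_\ell\E_{\gamma_\ell}[g_\ell\log(g_\ell/\E_{\gamma_\ell}g_\ell)]$. Since $g_\ell\le\sum_{|T|=\ell}\Gamma_T\in L^2(\gamma_\ell)$, the cost is continuous under $L^1$ convergence of $a$.

Start from a feasible rule of cost less than $b(J_b(\sigma)+\eta)$. Mix it slightly with the rule that keeps all columns, so that the constraint becomes strict. Approximate the result in $L^1$ by a Lipschitz rule, and mix slightly with the uniform rule. We obtain a Lipschitz rule with $a(T|G)\ge c>0$ for all $T$ and $G$, with $\E|T|>(1-\delta)b$, and with cost less than $b(J_b(\sigma)+\eta)$.

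By Lemma~\ref{lem:clt}, $\hat G$ converges in law to $G$. So $\nu_\ell\triangleq\mu(\ell)\to\E_{\gamma_\ell}g_\ell>0$, which gives the first claim of (i).

\emph{Moments.} Let $\Lambda_T=\prod_{t\le\ell}\prod_{i\le m}L(x_{i,j_t},y_{i,t})$. Then
\begin{align}
\nu_\ell f(\ell,x,y)=\sum_{|T|=\ell}\Lambda_T\,\E[a(T|\hat G)\mid x,\bY_T=y],\label{eq:density}
\end{align}
where $\bY_T$ denotes the columns $T$ of the block of $\bY$. So $f$ lies between two positive constant multiples of $\sum_{|T|=\ell}\Lambda_T$. For each real $v$,
\begin{align*}
\E_Q[\Lambda_T^v\mid\ell]=\big(\E_q(1+\chi w)^v\big)^{m\ell}=(1+O(\chi^2))^{m\ell},
\end{align*}
which is bounded. Thus all positive and negative moments of $f$ are bounded. Jensen's inequality extends this to $f_A$, proving (ii).

\emph{Limit of the density.} Let $\hat V$ be the $b\times\ell$ score matrix of $(x,y)$. Under $Q$ and given $\ell$, it converges in law to $\gamma_\ell$. Expand $\log(1+\chi w)$ to second order and apply the law of large numbers to $w^2$. This shows that $\log\Lambda_T-\log\Gamma_T(\hat V)\to0$ in probability.

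Given $x$, the columns of $\hat G$ outside $T$ are independent of $\bY_T$. By Lemma~\ref{lem:clt}, their conditional law converges to that of the corresponding columns of $G$. Since $a$ is Lipschitz,~\eqref{eq:density} gives
\begin{align}
f-\bar g_\ell(\hat V)\to0\quad\text{in $Q$-probability},\label{eq:fg}
\end{align}
where $\bar g_\ell=g_\ell/\E_{\gamma_\ell}g_\ell$ is continuous. By (ii), $f\log f$ is uniformly integrable. Hence $D(\mu\|Q)\to\mathcal D(a)$, which completes (i).

\emph{Proof of (iii).} Let $\Delta$ be the conditional covariance of $f$ and $f^\pi$ under $Q$, given $\ell$ and the rows in $A$. Both have conditional mean $f_A$, so
\begin{align*}
\E_\mu[f^\pi/f_A]=\E_Q[ff^\pi/f_A]=1+\E_Q[\Delta/f_A].
\end{align*}
By (ii), all moments of $\Delta$ and $1/f_A$ are bounded. It thus suffices to show that $\E_Q|\Delta|\to0$ along any sequence of permutations for which $|A|/m$ has a limit $\alpha$.

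Write the score matrices before and after permuting as $U+V$ and $U+V'$, where $U$ is the contribution of the rows in $A$. Given $\ell$, the pair $(V,V')$ is independent of those rows. Since $\pi$ has no fixed point outside $A$, Lemma~\ref{lem:clt} shows that $V$ and $V'$ converge jointly to independent Gaussian matrices. If $\alpha=1$, both simply tend to zero in $L^2$.

Since $U$ is tight, for any bounded continuous $g$ the conditional covariance of $g(U+V)$ and $g(U+V')$ tends to zero in $L^1$. Apply this to $g=\min\{\bar g_\ell,z\}$ for a large constant $z$. By~\eqref{eq:fg} and the bound on $\E_Qf^4$,
\begin{align*}
\|f-g(U+V)\|_2\le C/z+o(1).
\end{align*}
The same bound holds for $f^\pi-g(U+V')$, since $Q$ is invariant under $\pi$. The Cauchy--Schwarz inequality now gives $\limsup\E_Q|\Delta|\le C/z$. Let $z\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
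Anonymity is Lemma~\ref{lem:fixed}, and the case $\sigma=\infty$ follows from Theorem~\ref{thm:main}(a). So assume $I\to0$ and $\limsup R/I<1-\delta$. Then $K/\log m\to\infty$. By symmetry, suppose that the adversary sees only $\bX$.

Take $\eta$, $\tau$ and the notion of a link from Section~\ref{sec:strong}, using the revealed set $S$. The scheme finds a maximum matching in the bipartite graph of links and completes it arbitrarily.

Let $d(x)=\E_p[\imath\mid X=x]$. It lies in $[0,I/p_0]$ and has mean $I$. With $\kappa$ as in~\eqref{eq:kappa}, call a user $i$, or a pair of users $i\ne i'$, \emph{bad} if, respectively,
\begin{align*}
\textstyle\sum_{j\in S}d(X_{i,j})&<(1-\eta/2)KI,\\
\chi^2\textstyle\sum_{j\in S}\kappa(X_{i,j},X_{i',j})&>\eta KI/2.
\end{align*}
For fixed $S$, each event has probability at most $e^{-cK}$ by Hoeffding's inequality. Events involving disjoint users are independent. So some $S$ admits $k$ disjoint bad users or pairs with probability at most $2^nm^{2k}e^{-ckK}$. This vanishes for a large constant $k$. With high probability, then, removing at most $2k$ users leaves no bad user and no bad pair.

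Given $(\bX,S)$, the matrix $\bY$ is still the output of the channel $p_{Y|X}$. By~\eqref{eq:mgf} and Chebyshev's inequality, the true link of a remaining user is absent with probability $O(1/(KI))=o(1)$. For false links, note that
\begin{align*}
\textstyle\sum_yp_{Y|X}(y|x')L(x,y)=1+\chi^2\kappa(x,x').
\end{align*}
By Markov's inequality and~\eqref{eq:tau}, a false link between two remaining users is present with probability at most $e^{\eta KI/2-\tau}=o(1/m)$.

Thus, with high probability, there are $m-o(m)$ true links and $o(m)$ false links among the remaining users. A maximum matching has $m-o(m)$ edges, of which at most $o(m)+4k$ are false.\qed

\end{document}
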